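# How Long Can In-Context Learning Stall? The Loss Curves of Auto-Regressive Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong et al. (2025) measure in-context learning (ICL) by the next-token KL loss on a fresh topic, allowing each token to depend on all earlier ones. When the topic is hidden, this loss has a floor that no pre-training can remove. We study the floor for arbitrary stationary topics over $V$ tokens. **(a) Shape.** Up to a small blurring, the possible floors at context length $t$ are exactly the functions $\log V\cdot\Pr(A\le t<B)$, where $A\le B\le V^A$ are random integers. **(b) Emergence.** The floor must fall below $\varepsilon$ by a prompt length that does not depend on the topic distribution. In the worst case this length is a tower of exponentials of height $(\log V)/\varepsilon+\log^*(1/\varepsilon)+O(1)$. We also give an exact summability test for the rates that a predictor can attain infinitely often on every topic. Finally, for $V\ge4$, dependence across a single token already slows the worst-case loss on prompts of length $T$ to order $1/\log T$.

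## 1 Introduction

Much of the theory of ICL assumes that a prompt consists of independent examples. Gong et al. (2025) replace this assumption by auto-regressive next-token prediction (AR-NTP). A topic is drawn at random and generates dependent tokens. The model is scored by its KL divergence from the topic's own next-token law. They bound this population loss by a quantity that decreases with the prompt length. They also observe experimentally that the loss on the last token lies below the loss averaged over the prompt.

Their predictor is written with the topic as an argument, and their bound has no term for the cost of not knowing it. An in-context learner has to infer the topic from the prompt, so its loss has a floor even after unlimited pre-training. This floor is well understood for i.i.d. and Markov topics. For general token-dependency, two questions arise.

***(a) Which functions of the prompt length can the floor be?***

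***(b) How long can it stay high before ICL emerges?***

For question (a), a longer prompt has two opposite effects. It exposes longer dependencies, which help only a predictor that knows the topic. It also provides data from which shorter dependencies can be learned. A dependency that appears at lag $a$ is learned by length about $V^a$, and all dependencies share an entropy budget of $\log V$. We show that these are essentially the only constraints.

For question (b), no prescribed prompt length works for every topic distribution. However, a high loss can be maintained only by spending more of the budget at each exponential scale. The budget runs out after about $(\log V)/\varepsilon$ scales.

Our contributions are as follows.

**1. Characterization of ICL Curves.** We determine the possible curves up to error $\varepsilon\log V$ in value and $O(1+\log_V(1/\varepsilon))$ in position. We also bound sharply how much the last-token loss can exceed the overall loss (Section 4.1).

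**2. A Tower Law for Emergence.** We determine the worst-case emergence length up to a bounded number of levels of the tower (Section 4.2).

**3. An Exact Test for Individual Topics.** A rate is attainable infinitely often on every stationary topic if and only if it is not summable along the tower sequence (Section 4.2).

**4. The Price of Short-Range Dependence.** We find the worst-case loss for $\tau$-dependent topics up to absolute constants (Section 4.3).

## 2 Related Work

**Bayesian Perspective on ICL.** Xie et al. (2022) describe ICL as inference of a latent concept. Jeon et al. (2024) express the Bayes error through mutual information. Riechers et al. (2025) relate ICL to the decrease of conditional entropy with context, a quantity studied earlier by Crutchfield and Feldman (2003). Recent work compares trained transformers with Bayes predictors for particular i.i.d. and Markov families (Cagnetta and Christensen, 2026; Gibson et al., 2026). We describe the range of curves over all stationary topic distributions.

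**Universal Prediction.** The overall loss is the per-symbol redundancy of universal coding. Our upper bounds use the classical mixture over Markov orders (Ryabko, 1988). Sharp last-token rates are known for Markov chains (Han, Jana and Wu, 2023) and for hidden Markov and renewal processes (Han, Jiang and Wu, 2024). The latter work also separates a redundancy term from a memory term.

For general ergodic sources, the closest result is that of Shields (1993), extended to B-processes by Shields and Weiss (1995). It says that for any code and any vanishing rate, some source violates the rate *infinitely often*. We determine which rates can be violated at *every* large length. To our knowledge, this threshold and the tower law are new. Our use of random words at widely separated scales is in the spirit of Shields's counterexample.

**Regularity Arguments.** Spending a bounded entropy across rapidly growing scales is the idea behind information-theoretic regularity and the entropy decrement argument (Tao, 2006; 2016). Gowers (1997) showed that towers are necessary for graph regularity. Section 4.3 uses the non-overlapping codes of Gilbert and Levenshtein (see Blackburn, 2015).

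## 3 Problem Setup

**Notations.** Logarithms are natural unless a base is shown. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$. Let $\log^*x$ be the least $j$ with $x\le\mathrm{tow}(j)$. Appendix A lists the main symbols.

### 3.1 Topics and Prompts under AR-NTP

A topic $w$ specifies a stationary law $\mathbb P_w$ on sequences over a vocabulary of size $V\ge2$. We draw $W$ from a topic distribution $\pi$, and then draw $X_1,X_2,\dots$ from $\mathbb P_W$.

A predictor $Q$ is any family of next-token laws $Q(\cdot\mid x_{1:t})$, $t\ge0$. It may result from any pre-training on independent data, but it is not given $W$.

### 3.2 Population Loss and Its Floor

The *last-token loss* and the *overall loss* on a topic are

$$
\ell_t(w,Q)=\mathbb E_w D_{\mathrm{KL}}\big(\mathbb P_w(\cdot\mid X_{1:t})\,\|\,Q(\cdot\mid X_{1:t})\big),
\qquad
L_T(w,Q)=\frac1T\sum_{t=0}^{T-1}\ell_t(w,Q).
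$$

The average of $L_T(W,Q)$ is the population loss of Gong et al. Our $T$ is their $T_p$, and we also score the first token.

Put $h_t=H(X_{t+1}\mid X_{1:t})$ and $g_t=H(X_{t+1}\mid X_{1:t},W)$. Write $g_t(w)$ for the conditional entropy under topic $w$. By stationarity, all three sequences are non-increasing. The Bayes predictor minimizes the average loss at every $t$ simultaneously, and the resulting floors are

$$
\ell_t=I(W;X_{t+1}\mid X_{1:t})=h_t-g_t,
\qquad
L_T=\frac1T I(W;X_{1:T}).
$$

We call $(\ell_t)$ the **ICL curve** of $\pi$.

Some assumption such as stationarity is needed. Without it, each position could carry a noisy copy of its own independent secret, and every sequence in $[0,\log V]$ would be an ICL curve.

## 4 The Shape and Emergence of ICL

**Summary of Challenges.**

**(1) Controlling two entropies separately.** To realize a curve, we must prescribe when each topic becomes predictable and when the mixture of topics does, using a fixed vocabulary.

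**(2) Leaving no gap between scales.** A lower bound on emergence must hold at every earlier length. To match the height of the tower, the construction may waste only $O(\varepsilon)$ of the entropy budget.

**(3) Hiding long dependencies in a finitely dependent process.** The hard topics must have long predictive memory, although deleting a few consecutive tokens separates past from future.

### 4.1 The Shape of ICL Curves

**Definition 4.1.** A pair $(A,B)$ of random non-negative integers is *admissible* if $A\le B\le V^A$. For $0<\varepsilon<1$, put $k=1+\lceil2\log_V(8/\varepsilon)\rceil$. The pair *$\varepsilon$-describes* a curve $(\ell_t)$ if, for every $t\ge0$,

$$
\Pr(A+k\le t<B)-\varepsilon
\ \le\ \frac{\ell_t}{\log V}\ \le\
\Pr(A-k\le t<B+k)+\varepsilon. \tag{1}
$$

**Theorem 4.2 (Characterization of ICL Curves).**

1. For every $\varepsilon$, every ICL curve is $\varepsilon$-described by an admissible pair.
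2. For every admissible pair, there is a topic distribution whose ICL curve it $\varepsilon$-describes for all $\varepsilon$ simultaneously.

There is also a direct test for these shapes. For $f:\{0,1,\dots\}\to[0,\infty)$ and $s<t$, define

$$
c_f(s,t)=
\begin{cases}
f(s),&t\ge V^s,\\
(f(s)-f(t))_+,&t<V^s.
\end{cases}
$$

An exponentially long interval is thus charged as if the curve had descended to zero.

**Proposition 4.3 (Budget Test).** We have $f(t)=\log V\cdot\Pr(A\le t<B)$ for some admissible pair if and only if $\sum_i c_f(s_i,s_{i+1})\le\log V$ for every finite chain $s_0<s_1<\cdots$.

**Corollary 4.4 (Last-Token Loss versus Overall Loss).** For every topic distribution,

$$
\sum_{T\ge1}\frac{(\ell_T-L_T)_+}{T+1}
=\sum_{T\ge1}(L_{T+1}-L_T)_+\le\log V.
$$

The constant $\log V$ cannot be reduced.

**Remark 4.5.** The variable $A$ is the lag at which a dependency becomes usable, and $B$ is the length at which it has been learned. For i.i.d. topics, $g_t$ is constant and the curve is non-increasing. With token-dependency, a longer prompt can raise the optimal population loss from almost $0$ to almost $\log V$.

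The ordering observed by Gong et al. still holds in a weaker form. We have $\ell_T\le L_T+\varepsilon$ outside a set of lengths on which $\sum 1/(T+1)\le(\log V)/\varepsilon$. The proofs are in Appendix B.2.

### 4.2 The Emergence of ICL

Define the worst-case emergence lengths

$$
t^*(\varepsilon)=\sup_\pi\min\{t:\ell_t<\varepsilon\},
\qquad
T^*(\varepsilon)=\sup_\pi\min\{T:L_T<\varepsilon\}.
$$

**Theorem 4.6 (Tower Law).** Fix $V\ge2$. As $\varepsilon\to0$, both $\log^*t^*(\varepsilon)$ and $\log^*T^*(\varepsilon)$ equal

$$
\frac{\log V}{\varepsilon}+\log^*\frac1\varepsilon+O(1),
$$

where the bounded term depends only on $V$. In particular,

$$
\sup_\pi\ \min_{T'\le T}L_{T'}=(1+o(1))\frac{\log V}{\log^*T}.
$$

**Remark 4.7.** The upper bound is attained by a fixed predictor $Q^*$ that uses no pre-training. The lower bound holds for a predictor that knows $\pi$. Unlimited pre-training therefore changes the worst-case height by only $O(1)$.

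The theorem concerns the first length at which knowing the topic is worth less than $\varepsilon$ per token. The loss may rise again afterwards.

The next theorem concerns one topic at a time.

**Theorem 4.8 (Exact Test for Individual Topics).** Let $\varphi:[1,\infty)\to(0,\infty)$ be non-increasing.

1. If $\sum_j\varphi(\mathrm{tow}(j))=\infty$, then every stationary topic $w$ satisfies
$$
\liminf_{T\to\infty}\frac{L_T(w,Q^*)}{\varphi(T)}
=\liminf_{t\to\infty}\frac{\ell_t(w,Q^*)}{\varphi(t)}=0.
$$
2. If $\sum_j\varphi(\mathrm{tow}(j))<\infty$, then for every predictor $Q$ there is a stationary mixing topic $w$ such that $\ell_t(w,Q)\ge\varphi(t)$ and $L_t(w,Q)\ge\varphi(t)$ for all sufficiently large $t$.

**Remark 4.9.** One predictor beats $1/\log^*T$ infinitely often on every topic. No predictor does so for $1/(\log^*T)^{1.01}$. The proofs are in Appendix B.3.

### 4.3 The Price of Short-Range Dependence

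The proofs of Gong et al. involve a mixing time, so it is natural to ask whether fast mixing restores a polynomial rate. Call a topic *$\tau$-dependent* if $(X_i)_{i\le0}$ and $(X_i)_{i>\tau}$ are independent in its two-sided extension. The case $\tau=0$ is the i.i.d. case.

**Theorem 4.10 (Finitely Dependent Topics).** For $V\ge4$, $\tau\ge1$ and $T\ge2$, the supremum of $L_T$ over distributions on $\tau$-dependent topics is, up to absolute constant factors,

$$
\log V\cdot\min\Big\{1,\frac{\tau}{\log_VT}\Big\}.
$$

**Remark 4.11.** For fixed $V$, the classical rate at $\tau=0$ is $(\log T)/T$. At $\tau=1$ the rate is already $1/\log T$. We do not treat $V\in\{2,3\}$. The proof is in Appendix B.4.

## 5 Conclusion

For stationary topics, the floor of the ICL loss is a superposition of dependencies. Each appears at some lag and is learned at most exponentially later. This gives a distribution-free guarantee of emergence, whose optimal form is a tower. Our results are worst-case statements, and we report no experiments. The exact constraints within the blurring window of (1) remain open.

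# Appendix

## A Table of Notations

| Notation | Description |
|---|---|
| $V$, $T$ | Vocabulary size and prompt length |
| $\pi$, $\mathbb P_w$ | Topic distribution and token law of topic $w$ |
| $h_t$, $g_t$ | Next-token entropy without and with the topic |
| $\ell_t$, $L_T$ | Optimal last-token loss and optimal overall loss |
| $Q^*$ | Universal predictor of Lemma B.1 |
| $A$, $B$ | Lengths at which a dependency appears and is learned |

## B Proof of Theorems

### B.1 Useful Lemmas

The first lemma is a standard universal coding bound. We prove it in the form we need.

**Lemma B.1 (Learning a Fixed Lag).** There is a predictor $Q^*$, depending only on $V$, such that for all topics $w$, all $a\ge0$ and all $T\ge1$,

$$
L_T(w,Q^*)\le g_a(w)-g_T(w)+4\sqrt{V^{a+1}/T}. \tag{2}
$$

Moreover, every topic distribution satisfies

$$
h_T\le g_a+4\sqrt{V^{a+1}/T}. \tag{3}
$$

In particular, $h_t$ and $g_t$ have the same limit.

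*Proof.* Let $Q_a$ predict the first $a$ tokens uniformly and then use Laplace's add-one rule separately in each context of length $a$. Let $Q^*=\sum_{a\ge0}2^{-a-1}Q_a$, as a law on sequences.

Suppose a context is visited $n$ times. The add-one rule gives the following tokens at least $\binom{n+V-1}{V-1}^{-1}$ times their probability under any i.i.d. law. Since $\log(1+x)\le\sqrt x$,

$$
\log\binom{n+m}{m}\le n\log(1+m/n)+m\log(1+n/m)\le2\sqrt{nm}.
$$

By Cauchy–Schwarz, the total overhead over the $V^a$ contexts is at most $2\sqrt{TV^{a+1}}$. The first $a$ tokens and the mixture weight cost at most $2\log V^{a+1}\le2\sqrt{V^{a+1}}$. Comparing with the order-$a$ conditional laws of $\mathbb P_w$ gives

$$
\mathbb E_w[-\log Q^*(X_{1:T})]\le Tg_a(w)+4\sqrt{TV^{a+1}}.
$$

Subtracting $H_w(X_{1:T})\ge Tg_T(w)$ proves (2). For (3), average over $w$ and use $Th_T\le H(X_{1:T})\le\mathbb E[-\log Q^*(X_{1:T})]$. Finally, let $T\to\infty$ and then $a\to\infty$ in (3), and use $g_t\le h_t$. ∎

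**Lemma B.2 (Quantile Coupling).** Let $\bar g_t\le\bar h_t$ be non-increasing sequences in $[0,\log V]$ with common limit $c$. For $U$ uniform on $(0,\log V)$, put

$$
A=\min\{t:\bar g_t-c\le U\},\qquad B=\min\{t:\bar h_t-c\le U\}.
$$

Then $A\le B<\infty$, and $\log V\cdot\Pr(A\le a,\ B>t)=(\bar h_t-\bar g_a)_+$ for all $a$ and $t$.

*Proof.* The first claim is immediate. The event in the second is $\{\bar g_a-c\le U<\bar h_t-c\}$. ∎

**Lemma B.3 (Self-Overlaps).** Let $Y$ be a uniformly random word indexed by $\mathbb Z_b$. Let $s$ be an integer and $d=\gcd(s,b)$.

1. For $0\le n\le b$, the probability that $Y_i=Y_{i+s}$ for $i=1,\dots,n$ is $V^{-\min\{n,b-d\}}$.
2. For every $n\ge0$, the probability that these $n$ equalities hold and the next one fails is at most $V^{-n}$.

*Proof.* The edges $i\to i+s$ form $d$ cycles, one for each residue class modulo $d$. The first $b-d$ edges omit exactly one edge from each cycle, so they form a spanning forest. The first $b-d$ equalities are therefore independent, each has probability $1/V$, and together they imply all the others. Both claims follow. ∎

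**Lemma B.4 (Dictionary Topics).** Let $b\ge1$ and $a\le b\le V^a$. There is a topic distribution $\pi_{a,b}$ under which $X$ is a uniformly random $b$-periodic sequence and, for every $t<b$,

$$
\log V-2V^{t+1-a}\le g_t\le2V^{a-t}\log V.
$$

*Proof.* Put $M=\lceil V^a/b\rceil$, so that $V^a\le Mb\le2V^a$. A topic is a list of $M$ independent uniform cyclic words of length $b$. It generates a sequence by choosing a word and a starting position uniformly, and then reading cyclically. Every topic is stationary. After averaging over the topic, $X$ is a uniform $b$-periodic sequence.

*Upper bound.* Given $W$ and $X_{1:t}$, the next token is determined unless another choice of word and position produces the same first $t$ tokens and a different next token. Each choice does so with probability at most $V^{-t}$. For a different word this follows from independence, and for the same word it is Lemma B.3. Hence $g_t\le MbV^{-t}\log V$.

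*Lower bound.* Put $n=t+1\le b$, and let $X'$ be an independent sequence from the same topic. The KL divergence from the uniform law is at most the $\chi^2$ divergence, so

$$
\log V-g_t\le n\log V-H(X_{1:n}\mid W)\le V^n\Pr(X_{1:n}=X'_{1:n})-1.
$$

By Lemma B.3, the right side equals

$$
\frac1{Mb}\sum_{s=0}^{b-1}\Big(V^{(n-b+\gcd(s,b))_+}-1\Big)
\le\frac{V^n}{Mb}\Big(1+(b-1)V^{-b/2}\Big)
\le2V^{n-a}.
$$

Here we used $\gcd(s,b)\le b/2$ for $0<s<b$, and $(b-1)2^{-b/2}\le1$. ∎

We let $\pi_{0,0}$ consist of a single topic that emits a fixed constant sequence.

**Lemma B.5 (Towers).** Suppose $x_0\ge8^8$ and $\exp(x_i^{1/4})\le x_{i+1}\le\exp(x_i^2)$ for all $i$. Then $\log^*x_i=i+\log^*x_0+O(1)$, with an absolute constant.

*Proof.* The sequence is increasing, and it satisfies $x_{i+1}^4\le\exp(x_i^4)$ and $x_{i+1}^{1/8}\ge\exp(x_i^{1/8})$. So $x_i$ lies between the $i$-fold exponentials of $x_0^{1/8}$ and $x_0^4$. A fixed power changes $\log^*$ by a bounded amount. ∎

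### B.2 The Shape of ICL Curves

#### B.2.1 Proof of Theorem 4.2

**Proof sketch.** The quantile coupling represents every curve exactly, and (3) allows us to truncate $B$. Conversely, we mix dictionary topics. Hiding which dictionary distribution was used costs little, because a period can be detected shortly after it is completed.

*Proof of part 1.* Apply Lemma B.2 to $(g_t,h_t)$ to obtain $A_0\le B_0$ with

$$
\ell_t=\log V\cdot\Pr(A_0\le t<B_0). \tag{4}
$$

Set $A=A_0+k$ and $B=\max\{A,\min\{B_0,V^A\}\}$. This pair is admissible. The event $A\le t<B$ implies $A_0\le t<B_0$, which gives the left side of (1).

For the right side, suppose that $A_0\le t<B_0$ but $t\ge B$. Then $V^A\le t$, so $A_0\le a:=\lfloor\log_Vt\rfloor-k$. By Lemma B.2 and (3), this event has probability at most

$$
\frac{(h_t-g_a)_+}{\log V}\le\frac{4V^{(1-k)/2}}{\log V}\le\varepsilon.
$$

*Proof of part 2.* Draw $(A,B)$ and then draw a topic from $\pi_{A,B}$. Include $(A,B)$ in $W$.

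Conditioning on $(A,B)$ can only reduce $h_t$, so $\ell_t$ is at least the average of the curves of $\pi_{A,B}$. By Lemma B.4, the curve of $\pi_{a,b}$ is at least $(1-2V^{-k})\log V$ when $a+k\le t<b$. This proves the left side of (1).

For the right side, put $\delta=2V^{1-k}$ and consider the following rule. If $X_{1:t}$ has a period $s$ with $1\le s\le t-k+1$, take the least such $s$ and guess $X_{t+1}=X_{t+1-s}$.

The rule applies whenever $B\le t-k$. Given any value of $B\ge1$, Lemma B.3 bounds the probability that it applies and errs by $\sum_{s\le t-k+1}V^{-(t-s)}\le\delta$. If $B=0$, it never errs. The indicator of an error has entropy at most $2\sqrt\delta$. Conditioning on that indicator gives

$$
h_t\le2\sqrt\delta+\big(\Pr(B+k>t)+\delta\big)\log V.
$$

Lemma B.4 also gives $g_t\ge\Pr(A-k>t)\log V-\delta$. Subtracting,

$$
\frac{\ell_t}{\log V}\le\Pr(A-k\le t<B+k)+\Big(1+\frac3{\log2}\Big)\sqrt\delta.
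$$

Since $\sqrt\delta\le\sqrt2\,\varepsilon/8$, the last term is at most $\varepsilon$. ∎

#### B.2.2 Proof of Proposition 4.3

Suppose $f$ comes from an admissible pair. If $[A,B)$ contains $s$ but not $t>s$, then $s<B\le t$. If it contains $s$ and $t\ge V^s$, then again $s<B\le t$. Hence $c_f(s,t)\le\log V\cdot\Pr(s<B\le t)$. Along a chain, these bounds sum to at most $\log V$.

Conversely, let $\bar h_s\in[0,\log V]$ be the supremum of the chain sums over chains starting at $s$. Put $\bar g_s=\bar h_s-f(s)$. For $s<t$,

$$
\bar h_s\ge c_f(s,t)+\bar h_t\ge(f(s)-f(t))_++\bar h_t.
$$

Both sequences are therefore non-increasing. Taking $t=V^s$ gives $\bar h_{V^s}\le\bar g_s\le\bar h_s$, so they are non-negative and have a common limit. Lemma B.2 now represents $f$ by a pair $A\le B$. The inequality $\bar h_{V^A}\le\bar g_A$ gives $B\le V^A$. ∎

#### B.2.3 Proof of Corollary 4.4

The equality follows from $L_{T+1}-L_T=(\ell_T-L_T)/(T+1)$. By (4),

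$$
L_T=\log V\cdot\mathbb E\,\frac{\min\{B_0,T\}-\min\{A_0,T\}}T.
$$

As a function of $T$, the fraction lies in $[0,1]$. It is non-decreasing up to $B_0$ and non-increasing afterwards. Its total ascent is thus at most $1$, which proves the bound.

For sharpness, take $\pi_{a,b}$ with $b=V^a$. Lemma B.4 gives $L_1\le2V^{1-a}$. Each topic generates at most $b$ sequences, so $L_b\ge(1-a/b)\log V$. Let $a\to\infty$. ∎

### B.3 The Emergence of ICL

#### B.3.1 Proof of Theorem 4.6

**Proof sketch.** The upper bound telescopes (2). For the lower bound, a secret word of length $b$ keeps the loss high from slightly above $\log b$ up to $b$, and we chain such words. A weak bias shared by all of them covers the lengths up to order $1/\varepsilon$ at a cost of only $O(\varepsilon)$. This accounts for the term $\log^*(1/\varepsilon)$.

*Proof.* Throughout, $\varepsilon$ is sufficiently small in terms of $V$. If $L_T<\varepsilon$, then $\ell_t<\varepsilon$ for some $t<T$. So $t^*\le T^*$, and it suffices to bound $T^*$ above and $t^*$ below.

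*Upper bound.* Put $n=\lceil(\log V)/\varepsilon\rceil+2$, $T_0=0$ and

$$
T_{i+1}=\lceil(4n/\varepsilon)^2\rceil\,V^{T_i+1}.
$$

Apply (2) with $(a,T)=(T_i,T_{i+1})$ and sum. Every topic satisfies

$$
\sum_{i=1}^nL_{T_i}(w,Q^*)\le\log V+\varepsilon<n\varepsilon.
$$

Averaging over any $\pi$ gives $T^*\le T_n$. Lemma B.5 applies from $T_1$ onwards, and $T_1$ is polynomial in $1/\varepsilon$. Hence $\log^*T_n=n+\log^*(1/\varepsilon)+O(1)$.

*Lower bound: construction.* Let $u$ be the uniform law on the vocabulary. By moving mass between two tokens, choose laws $p_+$ and $p_-$ with average $u$ and $D_{\mathrm{KL}}(p_\pm\|u)=2\varepsilon$. Put

$$
n=\Big\lfloor\frac{\log V}\varepsilon\Big\rfloor-5,
\qquad b_0=\Big\lfloor\frac1{16\varepsilon}\Big\rfloor,
\qquad b_i=\big\lfloor e^{\sqrt{b_{i-1}}}\big\rfloor.
$$

Choose a probability vector $(\lambda_1,\dots,\lambda_n)$ with

$$
\lambda_i\ge\frac{\varepsilon}{\log V-2\varepsilon-b_{i-1}^{-1/2}}. \tag{5}
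$$

This is possible. Using $1/(1-x)\le1+2x$ for $0\le x\le1/2$, the right sides sum to at most

$$
\frac\varepsilon{\log V}\Big(n+\frac{4n\varepsilon}{\log V}+\frac2{\log V}\sum_{i\ge0}b_i^{-1/2}\Big)
\le\frac{\varepsilon(n+5)}{\log V}\le1.
$$

A topic is a triple $(J,\sigma,Y)$. The index $J$ has law $\lambda$, and $\sigma$ is an independent uniform sign. The cyclic word $Y$ has length $b_J$ and i.i.d. letters from $p_\sigma$. The topic reads $Y$ cyclically from a uniform starting position.

*Lengths $t<b_0$.* Given $J$ and $\sigma$, the first $t+1$ tokens are i.i.d. from $p_\sigma$. Put $m=\mathbb E[\sigma\mid X_{1:t}]$. The predictive law is $|m|p_{\operatorname{sign}m}+(1-|m|)u$. By convexity, its divergence from $u$ is at most $2\varepsilon|m|$. Pinsker's inequality and the triangle inequality through $u^{\otimes t}$ give

$$
\mathbb E|m|=D_{\mathrm{TV}}(p_+^{\otimes t},p_-^{\otimes t})\le2\sqrt{t\varepsilon}\le\tfrac12.
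$$

Thus $h_t\ge\log V-\varepsilon$. Also $g_t\le H(X_{t+1}\mid\sigma)=\log V-2\varepsilon$. Hence $\ell_t\ge\varepsilon$.

*Lengths $b_{i-1}\le t<b_i$.* By the chain rule, $\ell_t\ge I(W;X_{t+1}\mid X_{1:t},J,\sigma)$. Given $J=i$ and $\sigma$, the next-token entropy is $\log V-2\varepsilon$. A topic $w$ with $J=i$ generates at most $b_i$ sequences, so

$$
g_t(w)\le\frac{\log b_i}{t+1}\le b_{i-1}^{-1/2}.
$$

Keeping only the contribution of $J=i$ and using (5), we get $\ell_t\ge\varepsilon$.

It follows that $t^*\ge b_n$. Lemma B.5 gives $\log^*b_n=n+\log^*(1/\varepsilon)+O(1)$, which completes the first claim. The second follows by applying the first with $\varepsilon=(1\pm\eta)\log V/\log^*T$ for arbitrarily small fixed $\eta>0$. ∎

#### B.3.2 Proof of Theorem 4.8

**Proof sketch.** The losses of $Q^*$ are summable along a tower sequence. For the converse, one topic concatenates secret phrases of all scales. At each context length, some phrase is recognizable to anyone who knows the topic, while $Q$ cannot predict its continuation.

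*Proof of part 1.* Take $T_0$ large and $T_{i+1}=V^{2T_i}$. Summing (2) gives

$$
\sum_{i\ge1}L_{T_i}(w,Q^*)\le\log V+4\sum_{i\ge0}V^{(1-T_i)/2}<\infty.
$$

By Lemma B.5, $T_i\le\mathrm{tow}(i+C)$ for a constant $C$. Hence $\sum_i\varphi(T_i)=\infty$, and so $\liminf_iL_{T_i}(w,Q^*)/\varphi(T_i)=0$.

Suppose that $\ell_t(w,Q^*)\ge c\varphi(t)$ for some $c>0$ and all $t\ge t_0$. Then $L_T(w,Q^*)\ge c(1-t_0/T)\varphi(T)$, which contradicts what we just proved.

*Proof of part 2: construction.* Take $b_0=1$, $b_1$ large, and $b_{i+1}=\lfloor e^{\sqrt{b_i}}\rfloor$ for $i\ge1$. Lemma B.5 and the hypothesis give $\sum_i\varphi(b_i^{2/3})<\infty$. So there is a positive probability vector $(\lambda_i)_{i\ge0}$ such that, for all large $i$,

$$
\lambda_i\ge\max\{32\varphi(b_{i-1}^{2/3}),\,2^{-i}\}.
$$

Draw independent uniform words $Y^i$ of lengths $b_i$. They define a topic $w$ through a hidden Markov chain on states $(i,j)$ with $1\le j\le b_i$. In state $(i,j)$ the chain emits $Y^i_j$. It then moves to $(i,j+1)$ if $j<b_i$. Otherwise it jumps to $(i',1)$ with probability proportional to $\lambda_{i'}/b_{i'}$.

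The chain is irreducible and aperiodic, and its stationary law gives mass $\lambda_i/b_i$ to $(i,j)$. We start it from that law, so the topic is stationary and mixing.

*Three properties of the words.* Fix $Q$. For large $t$, choose $i$ with $b_{i-1}<t^{3/2}\le b_i$. Then

$$
\log b_i\le t^{3/4},\qquad \lambda_i\ge32\varphi(t),\qquad \lambda_i\ge1/t.
$$

Write $c_j=Y^i_{j:j+t-1}$ for $1\le j\le b_i-t$, and let $\mathcal C$ be the set of these contexts. Consider the following properties.

- **(P1)** The contexts $c_j$ are distinct.
- **(P2)** The $\mathbb P_w$-probability that $X_{1:t}\in\mathcal C$ while the chain avoids word $i$ at times $1,\dots,t$ is at most $t^2b_iV^{-t}$.
- **(P3)** The average of $Q(Y^i_{j+t}\mid c_j)$ over $j$ is at most $5/8$.

Two windows at different positions of a uniform word agree with probability $V^{-t}$. So (P1) fails with probability at most $b_i^2V^{-t}$.

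On a hidden path that avoids word $i$, the emitted string is independent of $Y^i$. The probability in (P2) therefore has mean at most $b_iV^{-t}$. By Markov's inequality, (P2) fails with probability at most $t^{-2}$.

Each term in (P3) lies in $[0,1]$ and has mean $1/V\le1/2$ given the earlier letters. By the Azuma–Hoeffding inequality, (P3) fails with probability at most $e^{-(b_i-t)/32}$.

These bounds are summable in $t$. By Borel–Cantelli, we may fix words for which all three properties hold for every large $t$.

*The loss.* Let $\mathcal F=\{X_{1:t}\in\mathcal C\}$. Let $\mathcal G\subseteq\mathcal F$ be the event that the state at time $1$ is $(i,j)$ with $j\le b_i-t$. Then $\mathbb P_w(\mathcal G)=\lambda_i(1-t/b_i)$.

Suppose the chain visits word $i$ during $1,\dots,t$ but $\mathcal G$ fails. Then it either starts in the last $t$ positions of that word or enters the word during this interval. Together with (P2), this gives

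$$
\mathbb P_w(\mathcal F\setminus\mathcal G)\le\frac{2t\lambda_i}{b_i}+t^2b_iV^{-t}=o(\lambda_i).
$$

By (P1), we can define $y(c_j)=Y^i_{j+t}$. On $\mathcal G$, the next token is $y(X_{1:t})$ and the index $j$ is uniform. Hence (P3) gives

$$
\mathbb E_w\big[\mathbb P_w(y(X_{1:t})\mid X_{1:t})-Q(y(X_{1:t})\mid X_{1:t})\ \big|\ \mathcal F\big]
\ge\tfrac38-o(1)\ge\tfrac14.
$$

By the inequalities of Pinsker and Jensen, for all large $t$,

$$
\ell_t(w,Q)\ge\frac{\mathbb P_w(\mathcal F)}8\ge\frac{\lambda_i}{16}\ge2\varphi(t).
$$

Since $\varphi$ is non-increasing, averaging gives $L_T(w,Q)\ge\varphi(T)$ for all large $T$. ∎

### B.4 The Price of Short-Range Dependence

#### B.4.1 Proof of Theorem 4.10

**Proof sketch.** Finite dependence forces $g_a-g_\infty\le\tau\log V/(a+1)$. For the lower bound, we place secret checksums on self-delimiting blocks. A short gap destroys the checksums that cross it, while the table of checksums takes exponentially many tokens to learn.

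*Upper bound.* Under a $\tau$-dependent topic, blocks of length $n$ separated by gaps of length $\tau$ are independent. Hence $rH_w(X_{1:n})\le H_w(X_{1:r(n+\tau)})$ for every $r$. Letting $r\to\infty$ gives $H_w(X_{1:n})\le(n+\tau)g_\infty(w)$. With $n=a+1$, this yields

$$
g_a(w)-g_\infty(w)\le\frac{\tau\log V}{a+1}.
$$

If $\log_VT\ge2$, take $a+1=\lfloor\frac12\log_VT\rfloor$ in (2). Then

$$
L_T\le\frac{4\tau\log V}{\log_VT}+4T^{-1/4}
=O\Big(\frac{\tau\log V}{\log_VT}\Big).
$$

The bound $L_T\le\log V$ covers the remaining cases.

*Lower bound: construction.* If $T<16$, use topics that repeat one uniformly chosen token. They give $L_T=(\log V)/T$, which suffices.

Now let $T\ge16$. Let $q$ be the largest power of two with $q^2\le V$, so that $\log q\ge\frac14\log V$. We use tokens $(u,y)\in\mathbb Z_q^2$. Put

$$
a=\max\{8,\lceil\log_qT\rceil\}\le T/2,
\qquad m=\min\{\lceil\tau/2\rceil,a\},
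\qquad j=\lceil\log_2(2a)\rceil.
$$

Let $\mathcal M\subseteq\mathbb Z_q^a$ consist of the words whose pattern of parities begins with $0^j1$, ends with $1$, and contains no other occurrence of $0^j$. Its density satisfies

$$
\rho:=|\mathcal M|q^{-a}\ge2^{-j-2}(1-a2^{-j})\ge\frac1{32a}.
$$

Two occurrences of words of $\mathcal M$ cannot overlap. Otherwise the initial zeros of the later word would either lie inside the earlier word or cover its last position.

A topic is a uniformly random function $W:\mathcal M\to\mathbb Z_q^m$. It draws $(u_i)_{i\in\mathbb Z}$ i.i.d. and uniformly. Call each occurrence of a word $v\in\mathcal M$ in this sequence a *block*. Split the positions within each block into $m$ residue classes modulo $m$.

Given $u$, draw the $y_i$ in a block uniformly, subject to the $m$ class sums being $W(v)$. Do this independently for different blocks. Outside blocks, draw the $y_i$ independently and uniformly. The resulting process is stationary.

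*Finite dependence.* Fix a topic and delete positions $1,\dots,\tau$. A block containing at least $m$ deleted positions loses a member of every class. Its remaining $y_i$ are then independent and uniform given $u$.

Every other block that meets the left side lies in $(-\infty,m-1]$. Every other block that meets the right side lies in $[\tau-m+2,\infty)$. These half-lines are disjoint, because $2m\le\tau+1$. Given $u$, the two sides are therefore independent, and their conditional laws depend on disjoint sets of coordinates of $u$. Since $u$ is i.i.d., the two sides are independent.

*Information.* Let $\mathcal D$ be the set of distinct words of $\mathcal M$ that occur in $u_{1:T}$. The prompt reveals $W(v)$ for every $v\in\mathcal D$, and $u$ is independent of $W$. Thus

$$
I(W;X_{1:T})\ge m\log q\cdot\mathbb E|\mathcal D|.
$$

There are $n=T-a+1\ge T/2$ starting positions, and $n\le q^a$. The size of $\mathcal D$ is at least the number of occurrences minus the number of pairs of equal occurrences. Since occurrences cannot overlap,

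$$
\mathbb E|\mathcal D|\ge n\rho-\binom n2\rho q^{-a}\ge\frac{n\rho}2\ge\frac T{128a}.
$$

It follows that

$$
L_T\ge\frac{m\log q}{128a}\ge\frac{\log q}{256}\min\Big\{1,\frac\tau a\Big\}.
$$

The bounds $\log q\ge\frac14\log V$ and $a\le32\max\{1,\log_VT\}$, together with $\tau\ge1$, complete the proof. ∎
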